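\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic,booktabs,enumitem}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\ppre}{p^{\mathrm{pre}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Neff}{N_{\mathrm{eff}}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\artanh}{artanh}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Backtracking Baselines for Minimax-Optimal\\ Inference-Time Alignment}
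\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much inference compute is needed to compensate for an imperfect value model in KL-regularized alignment, when the pretrained model can only be sampled. Suppose that the soft values are known to within $\epsilon\le 1$, that no single step raises them sharply, and that the aligned model is at R\'enyi divergence $D$ from the pretrained one. If the sampler may spend $N$ times the cost of an unguided generation, we prove that the minimax regret is $\Theta\big(\epsilon^2 D\,N/(N-1)^2\big)$. The law has no logarithmic factors and does not depend on the number of steps, the dimension or the range of the reward. It extends from overheads $N-1$ of order $\epsilon$ to multipliers of order $D$. The upper bound is attained by \textbf{Backtracking Baselines}, a rejection sampler that follows one trajectory and needs no training beyond the value model. The lower bound holds for every adaptive black-box algorithm. Earlier guarantees for correcting a fixed value error required a multiplier that grows with the number of steps.
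\end{abstract}

\section{Introduction}

A diffusion or language model can be steered without changing its weights, by letting a small value model decide which intermediate proposals to keep. The value model is never exact, and every discarded proposal costs a call to the large model. This raises two questions: (1) \textbf{Can extra queries repair the errors of the value model}, even when the budget barely exceeds one generation? (2) \textbf{What is the best possible exchange rate} between value accuracy and inference compute?

We work with the usual target
\begin{equation}\label{eq:obj}
p^*=\argmax_{p}\ \E_{x_0\sim p}[r(x_0)]-\KL(p\,\|\,\ppre),\qquad p^*(x_0)\propto e^{r(x_0)}\ppre(x_0),
\end{equation}
where $\ppre$ is generated in $T$ Markov steps and the temperature is absorbed into $r$. A sampler with output law $q$ falls short of the optimum in \eqref{eq:obj} by exactly
\[\Reg(q):=\KL\big(q(x_0)\,\|\,p^*(x_0)\big),\]
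which we call its \emph{regret}. Its \emph{effective $N$}, written $\Neff$, is its expected number of queries to the pretrained model divided by $T$.

\citet{madhow} showed that useful alignment is possible with $\Neff$ well below $2$, a regime closed to Best-of-$N$ and to particle filters. Their Learnable Chernoff Baselines (LCBs) sample cheaply from the process $\hat p$ whose transitions are tilted by estimated soft values $\hat v_t$. The gap between $\hat p$ and $p^*$ remains. If $|r|\le B$ and the values are accurate to $\epsilon$, their bound on this gap is of order $e^{2B}\epsilon\sqrt T$ in total variation, and more inference compute does not reduce it.

\begin{table}[t]
\centering
\caption{Guarantees relative to $p^*$, for value error $\epsilon\le1$ and upward value jumps at most $\sigma\le1$}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Sampler} & \textbf{Effective $N$} & \textbf{TV error}\\
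\midrule
Rejection of whole outputs & at least $e^{D}$ & $0$\\
SMC with outer rejection \citep{golowich} & $T\cdot\mathrm{polylog}(T/\Delta)$ & $\Delta$\\
LCBs \citep{madhow} & can be close to $1$ & $O(e^{2B}\epsilon\sqrt T)$ + baseline error\\
Backtracking Baselines & any $N\ge 1+O(\epsilon+\sigma)$ & $O\big(\epsilon\sqrt{DN}/(N-1)\big)$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{The main contribution} of this paper is the optimal tradeoff, up to universal constants. With $D$ bounding $\log\E_{p^*}[p^*/\ppre]$, the least worst-case regret at effective $N$ is
\begin{equation}\label{eq:law}
\Theta\Big(\epsilon^2\,D\,\frac{N}{(N-1)^2}\Big).
\end{equation}
Theorem~\ref{thm:law} gives the precise range of parameters.

\medskip\noindent\textbf{Structure of the tradeoff.}
For $N\le2$, the regret is a fraction of order $(\epsilon/(N-1))^2$ of $D$. So the overhead that makes the regret a small fraction of $D$ is \emph{proportional to the value error}, however long the generation and however strong the reward. For $N\ge2$, the regret is of order $\epsilon^2D/N$. Halving the value error is worth twice the overhead in the first regime, and four times the compute in the second.

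\medskip\noindent\textbf{The Backtracking Baselines algorithm.}
The sampler carries a scalar baseline along its trajectory and moves it only when it leaves a window above $\hat v_t$. When the baseline falls, the trajectory may be rejected. When it rises, the current state becomes a checkpoint. A rejection returns the sampler to a random earlier checkpoint, so a later value estimate can overturn a decision based on an earlier one.

\medskip\noindent\textbf{A summary of results.}
\begin{enumerate}[leftmargin=*]
\item With no accuracy assumption, the regret of Backtracking Baselines is at most a weighted sum of value errors, in which \emph{only the steps where the baseline rises} and the final step are charged (Lemma~\ref{lem:regret}).
\item The total rise of the baseline is controlled by $D$, whatever $T$ is (Lemma~\ref{lem:rise}). This gives the upper bound in \eqref{eq:law} (Theorem~\ref{thm:upper} and Corollary~\ref{cor:upper}). If upward value jumps are at most $\sigma\le1$, total variation error $\Delta$ is reached at
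\[\textstyle \Neff=1+O\big(\sigma+\epsilon+\epsilon\sqrt D/\Delta+\epsilon^2D/\Delta^2\big).\]
\item No black-box algorithm improves the regret in \eqref{eq:law} by more than a constant factor (Theorem~\ref{thm:lower}). The total variation rate is also optimal for $N\ge2$, and optimal up to a factor $\sqrt{\log(e/(N-1))}$ for $N<2$.
\item Samplers that only redraw the current step, including LCBs with any baselines, can have regret $\Omega(D)$ for every $\epsilon>0$ and every budget (Proposition~\ref{prop:stepwise}).
\end{enumerate}

\noindent\textbf{Related work.}
The access model, the use of baselines and the focus on fractional multipliers come from \citet{madhow}. The idea that backtracking corrects value errors goes back to \citet{sinclair}. \citet{rohatgi} brought it to alignment, and it has been extended to masked and continuous diffusion \citep{jeon1,jeon2}. \citet{golowich} and \citet{zhu} analyze Sequential Monte Carlo (SMC) with imperfect values, and the former give a variant that needs only one particle when the values are perfect. At a fixed value error, the general guarantees in \citep{rohatgi,golowich} cost at least order $T^2$ queries. On the negative side, \citet{golowich} show that myopic particle methods need $\Omega(\log T/\log\log T)$ particles, and \citet{zhu} prove exponential lower bounds when Bellman errors can accumulate. These results do not say what can be achieved at a constant multiplier or below $2$. Appendix~\ref{apdx:related} credits the techniques that we borrow.

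\section{Preliminaries}

The pretrained model starts from a fixed state $x_T\in\cX$ and draws $x_t\sim\ppre_t(\cdot\,|\,x_{t+1})$ for $t=T-1,\dots,0$. The space $\cX$ may be discrete or continuous. A prompt is part of $x_T$, and a random initialization counts as the first step. The reward $r$ is bounded. The soft values and the aligned transitions are \citep{uehara}
\[v_t(x_t)=\log\E_{\ppre}[e^{r(x_0)}\,|\,x_t],\qquad p^*_t(x_t\,|\,x_{t+1})=e^{v_t(x_t)-v_{t+1}(x_{t+1})}\,\ppre_t(x_t\,|\,x_{t+1}).\]
We use $\ppre$, $p^*$ and $q$ also for laws of trajectories, and we often write $v_t$ for $v_t(x_t)$. The strength of the alignment is measured by the R\'enyi divergence
\[D_2:=\log\E_{p^*}\big[p^*(x_0)/\ppre(x_0)\big].\]
This is the logarithm of the coverage coefficient that governs Best-of-$N$ \citep{huang}. If $|r|\le B$, then $D_2\le2B$.

We are given bounded estimates $\hat v_T,\dots,\hat v_1$, and we set $\hat v_0=r$. The next two conditions need only hold almost surely along trajectories of $\ppre$.

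\begin{definition}
The estimates are \textbf{$\epsilon$-accurate} if $|\hat v_t-v_t|\le\epsilon$ for all $t$. They are \textbf{$(\sigma,\delta)$-gradual} if there are constants $\delta_0,\dots,\delta_{T-1}$ with sum at most $\delta$ such that
\[p^*\big(\hat v_t(x_t)>\hat v_{t+1}(x_{t+1})+\sigma\ \big|\ x_{t+1}\big)\le\delta_t .\]
\end{definition}

With $\delta=0$, these are the uniform accuracy and action-level coverage assumptions of \citep{rohatgi,golowich}, up to a shift of $\sigma$ by $2\epsilon$. Downward jumps are unrestricted. Some control of upward jumps is natural, since exact rejection sampling of a step that can raise $v_t$ by $\sigma$ already takes $e^\sigma$ proposals on average.

\begin{definition}
A \textbf{black-box sampler} knows $\cX$, $x_T$, $r$, $\{\hat v_t\}$ and all numerical parameters, but not the transitions. It may adaptively submit any pairs $(t,x)$, receiving for each an independent draw from $\ppre_t(\cdot\,|\,x)$. It then outputs a point of $\cX$.

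Let $\mathcal C=\mathcal C(T,\epsilon,\sigma,D)$ be the class of $T$-step instances with $D_2\le D$ whose estimates are $\epsilon$-accurate and $(\sigma,0)$-gradual. The \textbf{minimax regret} $\mathfrak R(N)$ is the infimum of $\sup_{\mathcal C}\Reg(q)$ over black-box samplers that have $\Neff\le N$ on all of $\mathcal C$.
\end{definition}

The symbols $\lesssim$, $\gtrsim$, $c$ and $C$ refer to positive universal constants. We use throughout
\[\phi(x):=e^x-1-x,\qquad s_N:=\frac{N-1}{\sqrt N}=2\sinh\big(\tfrac12\log N\big)\ \ge\ \log N .\]

\section{Warm up: Stepwise Rejection Cannot Repair Value Error}\label{sec:warmup}

Call a sampler \emph{stepwise} if it accepts a proposal $x_t$ with a probability that depends only on $\hat v_t(x_t)$ and the states accepted so far, and redraws from $x_{t+1}$ after a rejection. Exact rejection sampling from $\hat p_t\propto e^{\hat v_t}\ppre_t$ is stepwise. So are LCBs, however their baselines are trained.

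\begin{proposition}\label{prop:stepwise}
Let $\epsilon,\sigma\in(0,1]$, $D\ge4\epsilon^2$ and $T\ge D/\min\{\epsilon,\sigma\}^2$. On some instance in $\mathcal C$, every stepwise sampler has $\Reg(q)\ge D/144$.
\end{proposition}

This is a variant of the error amplification examples of \citet{rohatgi}, and is proved in Appendix~\ref{apdx:instance}. It shows that for long generations, neither a better value model nor a better baseline reduces the worst-case regret of stepwise sampling below order $D$. The extra queries have to be spent on revising earlier decisions.

\section{Efficient Sampling with Backtracking Baselines}\label{sec:upper}

Fix slacks $0<\tau_-<\tau_+$. Along a trajectory, set $B_T=\hat v_T+\tau_+$ and, for $1\le t<T$, let
\begin{equation}\label{eq:baseline}
B_t:=\text{the point of }[\hat v_t+\tau_-,\ \hat v_t+\tau_+]\text{ nearest to }B_{t+1}.
\end{equation}
Define the \emph{keep} and \emph{retry} probabilities
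\begin{equation}\label{eq:probs}
a_t:=\min\{1,e^{B_t-B_{t+1}}\},\qquad \rho_t:=\min\Big\{1,\ \frac{(e^{B_t}-e^{B_{t+1}})_+}{e^{B_t}-e^{\hat v_t}}\Big\}.
\end{equation}
Algorithm~\ref{alg:main} uses them in a depth-first search. If the baseline does not move, then $a_t=1$ and $\rho_t=0$, so the state is kept and any later failure passes through it.

\begin{algorithm}[t]
\caption{Sampling with Backtracking Baselines}\label{alg:main}
\begin{algorithmic}[1]
\item[\textbf{Input:}] Sampling access to $\{\ppre_t\}$; estimates $\{\hat v_t\}$; slacks $\tau_-<\tau_+$
\STATE $B_T\gets\hat v_T(x_T)+\tau_+$
\REPEAT
\STATE Propose $x_{T-1}\sim\ppre_{T-1}(\cdot\,|\,x_T)$ and call $\textsc{Extend}(T-1,x_{T-1},B_T)$
\UNTIL{the call returns a sample, which is the output}
\item[]
\item[\textbf{Procedure}] $\textsc{Extend}(t,x_t,B_{t+1})$
\STATE \textbf{if} $t=0$: \textbf{return} $x_0$ with probability $\min\{1,e^{r(x_0)-B_1}\}$, and otherwise \textbf{fail}
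\STATE Compute $B_t$, $a_t$, $\rho_t$ from \eqref{eq:baseline} and \eqref{eq:probs}
\STATE With probability $1-a_t$, \textbf{fail}
\LOOP
\STATE Propose $x_{t-1}\sim\ppre_{t-1}(\cdot\,|\,x_t)$ and call $\textsc{Extend}(t-1,x_{t-1},B_t)$
\STATE \textbf{if} the call returns a sample: \textbf{return} it
\STATE With probability $1-\rho_t$, \textbf{fail}
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Fine-grained regret bounds}

Let $q$ be the law of the trajectory that ends in the output. Define clipped estimates and weights by
\[\tilde v_t:=\min\{\hat v_t,B_{t+1}\},\qquad \gamma_0:=1,\qquad \gamma_t:=\rho_t\,e^{\tilde v_t-B_{t+1}}\in[0,1]\quad(1\le t<T).\]
The proofs for this section are in Appendix~\ref{apdx:upper}.

\begin{lemma}[Checkpoint Lemma]\label{lem:regret}
For any bounded estimates, Algorithm~\ref{alg:main} halts almost surely, and
\[\Reg(q)\le\KL(q\,\|\,p^*)\le\sum_{t=0}^{T-1}\E_q\big[\gamma_t\,\phi(v_t-\tilde v_t)\big].\]
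\end{lemma}

The weight $\gamma_t$ measures how far the sampler trusts $\hat v_t$. The proof shows that $q$ tilts each transition by an implicit value function, which puts weight $\gamma_t$ on the current estimate and weight $1-\gamma_t$ on the future. The sampler never computes this function. For $t\ge1$, the weight is zero unless the baseline rises, so it remains to bound the total rise
\[\textstyle U:=\sum_{t=1}^{T-1}(B_t-B_{t+1})_+ .\]

\begin{lemma}[Total Rise Lemma]\label{lem:rise}
Suppose the estimates are $\epsilon$-accurate and $w:=\tau_+-\tau_--2\epsilon>0$. Then every law $q$ on trajectories satisfies
\[\E_q[U]\le\coth(w/2)\,\big(D_2+3\,\KL(q\,\|\,p^*)\big).\]
\end{lemma}

The window is wider than the noise in $\hat v_t$, so only real movement of $v_t$ can raise the baseline. Such movement has to be paid for in divergence. This is why $T$ drops out.

\subsection{End-to-end guarantee}

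\begin{theorem}\label{thm:upper}
Let $\epsilon,\sigma>0$ and $\delta\le1/2$, and suppose the estimates are $\epsilon$-accurate and $(\sigma,\delta)$-gradual. Given $N$, put $M:=Ne^{-4\epsilon}$, and suppose that
\[M\ge2e^\sigma-1\qquad\text{and}\qquad \kappa:=\phi(\epsilon)\,\frac{e^\sigma-1}{\sigma}\,\frac{8M}{(M-1)^2}\le\frac16 .\]
Then Algorithm~\ref{alg:main} with $e^{\tau_-}=(M+1)/2$ and $e^{\tau_+}=Ne^{-2\epsilon}$ satisfies
\[\Neff\le\frac N{1-\delta},\qquad \Reg(q)\le2\kappa D_2+4e^{3\epsilon}\delta .\]
\end{theorem}

The sampler does not need to know $D_2$ or the range of $r$. For $\epsilon,\sigma\le1$ the bound simplifies.

\begin{corollary}\label{cor:upper}
If $\epsilon,\sigma\le1$ and $\log N\ge12\max\{\epsilon,\sigma\}$, then both conditions on $M$ hold, and
\[\Reg(q)\lesssim\epsilon^2D_2\frac N{(N-1)^2}+\delta,\qquad d_{TV}(q,p^*)\lesssim\frac{\epsilon\sqrt{D_2N}}{N-1}+\sqrt\delta .\]
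\end{corollary}

\begin{remark}[Errors that are not uniform]
If the estimates are $(\sigma,0)$-gradual and $\tau_-\ge\sigma$, then Lemma~\ref{lem:regret} and \eqref{eq:gamma} give, with no accuracy assumption,
\[\textstyle \Reg(q)\le\frac{e^\sigma-1}{e^{\tau_-}-1}\sum_t\E_q[\phi(v_t-\hat v_t)].\]
Rare gross errors can also be tolerated. Suppose $\hat v$ agrees with estimates that satisfy Theorem~\ref{thm:upper}, except on states that each proposal hits with conditional probability at most $\delta'/T$. By a union bound over queries, the two runs coincide with probability at least $1-2N\delta'$.
\end{remark}

\subsection{Example: Sub-Gaussian Soft Values}

Suppose that $v_t(x_t)$ is $\sigma_t$-sub-Gaussian about its mean under $\ppre_t(\cdot\,|\,x_{t+1})$. This holds for the reverse transitions of a Gaussian mixture with a Lipschitz reward, with $\sigma_t$ of the order of the square root of the step size \citep[Theorem 4.8]{madhow}. Jensen's inequality gives $v_{t+1}\ge\E_{\ppre}[v_t\,|\,x_{t+1}]$. Hence, for $z>0$ and $\lambda\ge1$,
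\[p^*(v_t-v_{t+1}>z\,|\,x_{t+1})\le e^{-(\lambda-1)z}\,\E_{\ppre}[e^{\lambda(v_t-v_{t+1})}\,|\,x_{t+1}]\le e^{z-\lambda z+\lambda^2\sigma_t^2/2}.\]
If all $\sigma_t^2\le\epsilon$, take $z=\epsilon$ and $\lambda=\epsilon/\sigma_t^2$. Then \emph{every} $\epsilon$-accurate estimate is $(3\epsilon,\delta)$-gradual with $\delta=e^\epsilon\sum_te^{-\epsilon^2/(2\sigma_t^2)}$. This tends to zero as the schedule is refined, provided $\max_t\sigma_t^2\log T\to0$. For such diffusions and $\epsilon\le1/3$, Corollary~\ref{cor:upper} therefore applies to all $N\ge e^{36\epsilon}$.

\section{Matching Lower Bounds}\label{sec:lower}

We now show that no use of particles, rollouts, tree search or queries at self-made states does better.

\begin{theorem}\label{thm:lower}
Let $\epsilon,\sigma\in(0,1]$, $\log N\ge\max\{\epsilon,\sigma\}$ and $T\ge D/\sigma^2$. Consider any black-box sampler with $\Neff\le N$ on $\mathcal C$.
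\begin{enumerate}[label=(\alph*)]
\item If $D\ge Cs_N^2$, then $\sup_{\mathcal C}\Reg(q)\ge c\,\epsilon^2D/s_N^2$.
\item Let $\ell_N:=\sqrt{\log(eN/(N-1))}$. If $D\ge Cs_N^2\ell_N^2$ and the output always lies in the support of $\ppre$, then
\[\sup_{\mathcal C}d_{TV}\big(q(x_0),p^*(x_0)\big)\ge c\min\big\{1,\ \epsilon\sqrt D/(s_N\ell_N)\big\}.\]
\end{enumerate}
\end{theorem}

The jump size $\sigma$ may be arbitrarily small, so the obstruction is the value error itself. Part (a) and Corollary~\ref{cor:upper} together give our main result.

\begin{theorem}[Scaling law]\label{thm:law}
Let $\epsilon,\sigma\in(0,1]$ and $T\ge D/\sigma^2$. For every $N$ with $\log N\ge12\max\{\epsilon,\sigma\}$ and $(N-1)^2/N\le D/C$,
\[c\,\epsilon^2D\,\frac N{(N-1)^2}\ \le\ \mathfrak R(N)\ \le\ C\,\epsilon^2D\,\frac N{(N-1)^2}.\]
\end{theorem}

Theorem~\ref{thm:lower} also describes the two ends of this range. If $\sigma\le\epsilon$ and $D\ge C\epsilon^2$, part (a) at $N=e^\epsilon$ gives $\mathfrak R(N)\gtrsim D$ for every $N\le e^\epsilon$. Thus an overhead of order $\epsilon$ is the threshold at which the regret can drop below order $D$. At $\epsilon=\sigma=1$ and $D=T$, part (b) shows that a small constant TV error needs $\Omega(T^2)$ sampling queries.

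\medskip\noindent\textbf{Idea of the proof.}
The hard instance has about $D/s^2$ blocks, each adding variance about $s^2$ to the reward. A block opens with a hidden sign that changes the true value by about $\epsilon$ and leaves $\hat v$ unchanged. The target favors the good sign by about $\epsilon$. The only evidence about the sign is a weak drift in the second half of the block, which moves its posterior mean by about $\epsilon/s$.

When $N$ is large, $N$ passes over a block move the posterior mean by about $\sqrt N\epsilon/s$. When $N$ is near $1$, the sampler can abandon a block with probability only $O(N-1)$, which should bias the sign by about $(N-1)\epsilon/s$. In both cases the bias is too small once $s\gg s_N$, and each block costs regret of order $\epsilon^2$.

The second estimate is delicate, because the sampler could abandon only those blocks where the evidence is extreme. We exclude this by a conservation law. The total information about the hidden signs is proportional to the number of queries. An output close to $p^*$ must itself carry almost one full pass of that information. Little is left for the abandoned blocks. The full proof is in Appendix~\ref{apdx:lower}.

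\section{Conclusion}

We determined the minimax exchange rate between value accuracy and inference compute, including the regime in which the sampler spends only slightly more than one generation. A lazily updated baseline with random rollback attains it.

The results have limits. The closed-form law assumes uniform value accuracy, and the budget is an expectation. The constants are not optimized, and we report no experiments. The lower bounds concern sampling access, and do not cover samplers that can read transition probabilities. We do not claim matching bounds when $\epsilon$ or $\sigma$ exceeds $1$, or when $(N-1)^2/N\gg D$. In total variation, a factor $\ell_N$ remains open as $N\to1$.

\begin{thebibliography}{99}\small

\bibitem[Booth and Hendricks(1984)]{booth} T.~E. Booth and J.~S. Hendricks. Importance estimation in forward Monte Carlo calculations. \emph{Nuclear Technology/Fusion}, 5, 1984.

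\bibitem[Garg et~al.(2023)]{garg} D.~Garg, J.~Hejna, M.~Geist, and S.~Ermon. Extreme Q-learning: MaxEnt RL without entropy. \emph{ICLR}, 2023.

\bibitem[Golowich et~al.(2026)]{golowich} N.~Golowich, F.~Chen, D.~Rohatgi, R.~Singhal, C.~Domingo-Enrich, D.~J. Foster, and A.~Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

\bibitem[Grassberger(1997)]{grassberger} P.~Grassberger. Pruned-enriched Rosenbluth method: Simulations of $\theta$ polymers of chain length up to 1\,000\,000. \emph{Physical Review E}, 56, 1997.

\bibitem[Huang et~al.(2025)]{huang} A.~Huang, A.~Block, Q.~Liu, N.~Jiang, A.~Krishnamurthy, and D.~J. Foster. Is Best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. \emph{ICML}, 2025.

\bibitem[Jeon and Tao(2026)]{jeon2} K.~Jeon and M.~Tao. Imperfect verifiers, exact targets: Inference-time scaling for continuous generation. arXiv:2610.15281, 2026.

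\bibitem[Jeon et~al.(2026)]{jeon1} K.~Jeon, T.-D. Vuong, and M.~Tao. VGB for masked diffusion model: Efficient test-time scaling for reward satisfaction and sample editing. arXiv:2606.28301, 2026.

\bibitem[{\L}ochowski and Mi{\l}o\'s(2013)]{lochowski} R.~M. {\L}ochowski and P.~Mi{\l}o\'s. On truncated variation, upward truncated variation and downward truncated variation for diffusions. \emph{Stochastic Processes and their Applications}, 123, 2013.

\bibitem[Lyons(1990)]{lyons} R.~Lyons. Random walks and percolation on trees. \emph{Annals of Probability}, 18, 1990.

\bibitem[Madhow et~al.(2026)]{madhow} S.~Madhow, Y.~Liang, N.~Shroff, Y.~Liang, and Y.-X. Wang. Learnable Chernoff baselines for provable inference-time alignment. arXiv:2602.07738, 2026.

\bibitem[Mudgal et~al.(2024)]{mudgal} S.~Mudgal et al. Controlled decoding from language models. \emph{ICML}, 2024.

\bibitem[Rohatgi et~al.(2025)]{rohatgi} D.~Rohatgi, A.~Shetty, D.~Saless, Y.~Li, A.~Moitra, A.~Risteski, and D.~J. Foster. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.

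\bibitem[Sinclair and Jerrum(1989)]{sinclair} A.~Sinclair and M.~Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Information and Computation}, 82, 1989.

\bibitem[Sutton(1988)]{sutton} R.~S. Sutton. Learning to predict by the methods of temporal differences. \emph{Machine Learning}, 3, 1988.

\bibitem[Uehara et~al.(2025)]{uehara} M.~Uehara, Y.~Zhao, C.~Wang, X.~Li, A.~Regev, S.~Levine, and T.~Biancalani. Inference-time alignment in diffusion models with reward-guided generation: Tutorial and review. arXiv:2501.09685, 2025.

\bibitem[Zhu and Lu(2026)]{zhu} Y.~Zhu and Y.~Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.

\end{thebibliography}

\appendix

\section{Related works}\label{apdx:related}

Acting only when a weight leaves a window is the principle behind weight windows in particle transport \citep{booth} and pruned-enriched sampling of polymers \citep{grassberger}. Those methods split and kill weighted particles to estimate expectations. Algorithm~\ref{alg:main} instead returns one unweighted sample at its first success. Blockwise decoding \citep{mudgal} also consults the value model sparingly, at fixed times.

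The recursion \eqref{eq:pi} is the series law for conductances that underlies biased walks on trees \citep{lyons}. The average in \eqref{eq:u} resembles a $\lambda$-return \citep{sutton} with a state-dependent $\lambda$, and $\phi$ is the Gumbel regression loss \citep{garg}. The update \eqref{eq:baseline} is the classical play operator. Its total rise is closely related to upward truncated variation \citep{lochowski}, and Lemma~\ref{lem:rise} is in the spirit of Doob's upcrossing inequality. The identities \eqref{eq:wald} are of Wald type, as is standard in bandit lower bounds.

\section{Proofs for Section \ref{sec:upper}}\label{apdx:upper}

A quantity with subscript $t$ is a function of the prefix $x_{T:t}=(x_T,\dots,x_t)$.

\subsection{Proof of Lemma \ref{lem:regret}}

\textbf{Success probabilities.}
For $t<T$, let $\pi_t$ be the probability that $\textsc{Extend}(t,x_t,B_{t+1})$ returns a sample. For $1\le t\le T$, let $\bar\pi_t:=\E_{\ppre}[\pi_{t-1}\,|\,x_{T:t}]$. The rounds of the loop at $x_t$ are i.i.d. Each succeeds with probability $\bar\pi_t$ and is followed by another round with probability $\rho_t(1-\bar\pi_t)$. Hence $\pi_0=e^{\tilde v_0-B_1}$ and, for $1\le t<T$,
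\begin{equation}\label{eq:pi}
\pi_t=\frac{a_t\bar\pi_t}{1-\rho_t(1-\bar\pi_t)},\qquad\text{that is,}\qquad \frac{a_t}{\pi_t}=\rho_t+\frac{1-\rho_t}{\bar\pi_t}.
\end{equation}
The estimates are bounded. By induction on $t$, each $\pi_t$ is therefore bounded away from zero and every call halts almost surely. So does the outer loop.

Given that a loop succeeds, its successful round has the law of a single round conditioned on success. Thus
\[q(dx_{t-1}\,|\,x_{T:t})=\frac{\pi_{t-1}}{\bar\pi_t}\,\ppre_{t-1}(dx_{t-1}\,|\,x_t).\]
Define $u_t:=e^{v_t-B_{t+1}}/\pi_t$ and $\bar u_t:=e^{v_t-B_t}/\bar\pi_t$. The last display becomes
\begin{equation}\label{eq:q}
q(dx_{t-1}\,|\,x_{T:t})=\frac{\bar u_t}{u_{t-1}}\,p^*_{t-1}(dx_{t-1}\,|\,x_t),\qquad\text{so}\qquad \E_q[u_{t-1}\,|\,x_{T:t}]=\bar u_t .
\end{equation}

\textbf{A linear recursion.}
We claim that $u_0=e^{v_0-\tilde v_0}$ and
\begin{equation}\label{eq:u}
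u_t=\gamma_t\,e^{v_t-\tilde v_t}+(1-\gamma_t)\,\bar u_t\qquad(1\le t<T).
\end{equation}
The first identity is immediate. If $B_t\le B_{t+1}$, then $\rho_t=\gamma_t=0$ and $\pi_t=e^{B_t-B_{t+1}}\bar\pi_t$, so $u_t=\bar u_t$. If $B_t>B_{t+1}$, then $a_t=1$, and \eqref{eq:pi} gives
\[u_t=\rho_te^{v_t-B_{t+1}}+(1-\rho_t)e^{B_t-B_{t+1}}\bar u_t .\]
The first term is $\gamma_te^{v_t-\tilde v_t}$. Definition \eqref{eq:probs} says that $\rho_t(e^{B_t}-e^{\tilde v_t})=e^{B_t}-e^{B_{t+1}}$, whether or not $\hat v_t>B_{t+1}$. This rearranges to $(1-\rho_t)e^{B_t-B_{t+1}}=1-\gamma_t$, which proves \eqref{eq:u}.

\textbf{Telescoping.}
Let $\Phi(u):=u-1-\log u=\phi(\log u)$. This function is convex and nonnegative. Using both parts of \eqref{eq:q},
\[\KL(q\,\|\,p^*)=\sum_{t=1}^T\E_q[\log\bar u_t-\log u_{t-1}]=\sum_{t=1}^T\E_q[\Phi(u_{t-1})-\Phi(\bar u_t)].\]
All terms are bounded. By \eqref{eq:u}, $\Phi(u_t)\le\gamma_t\phi(v_t-\tilde v_t)+\Phi(\bar u_t)$ for $1\le t<T$, and $\Phi(u_0)=\gamma_0\phi(v_0-\tilde v_0)$. Substituting, the terms $\Phi(\bar u_t)$ cancel except for $-\Phi(\bar u_T)\le0$. Finally, $\Reg(q)\le\KL(q\,\|\,p^*)$ by data processing. \qed

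\subsection{Proposal complexity}

\begin{lemma}\label{lem:cost}
For $1\le t\le T$, the expected number of queries to $\ppre_{t-1}$ is $\E_q[1/\bar\pi_t]=\E_q[e^{B_t-v_t}\bar u_t]$.
\end{lemma}

\begin{proof}
Number these queries in order, and let $\bar\pi^{(i)}$ be the value of $\bar\pi_t$ at the prefix from which the $i$th is made. Given the past, the call that follows this query succeeds with probability $\bar\pi^{(i)}$. Hence
\[\sum_i\Pr[\text{query $i$ is made}]=\E\sum_i\frac{1\{\text{query $i$ is made and its call succeeds}\}}{\bar\pi^{(i)}} .\]
A success propagates to the outer loop. So exactly one indicator equals $1$, and the corresponding prefix is that of the output trajectory.
\end{proof}

\subsection{Proof of Lemma \ref{lem:rise}}

Put $\zeta:=\tanh(w/2)$, and define the potential
\[G(v,b):=e^{v/2}\cosh\big(\tfrac12(v-b+\tau_+-\epsilon)_+\big).\]

\textbf{Steps of the model.}
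Fix $b$, and let $h=e^v$ and $h_0=e^{b-\tau_++\epsilon}$. Then $G=\sqrt h$ for $h\le h_0$. For $h\ge h_0$, $G$ is the tangent line $\frac12(\sqrt{h_0}+h/\sqrt{h_0})$. So $G$ is concave in $h$. Since $e^{v_t}$ is a martingale under $\ppre$,
\[\E_{\ppre}[G(v_t,B_{t+1})\,|\,x_{T:t+1}]\le G(v_{t+1},B_{t+1}).\]

\textbf{Moves of the baseline.}
Let $X=v_t-B_t+\tau_+-\epsilon$. If the baseline falls, then $B_t=\hat v_t+\tau_+$ and $X\le0$. In that case $G(v_t,B_t)=G(v_t,B_{t+1})=e^{v_t/2}$. If it rises by $d>0$, then $B_t=\hat v_t+\tau_-$ and $X\ge w$. In that case
\[\log\frac{G(v_t,B_{t+1})}{G(v_t,B_t)}=\log\cosh\frac{X+d}2-\log\cosh\frac X2\ge\frac{\zeta d}2 .\]

\textbf{A supermartingale.}
With the convention $B_0=B_1$, these two facts show that
\[\textstyle G(v_t,B_t)\exp\big(\frac\zeta2\sum_{j=t}^{T-1}(B_j-B_{j+1})_+\big),\qquad t=T,\dots,0,\]
is a supermartingale under $\ppre$. It starts at $e^{v_T/2}$, and its final value is at least $e^{r(x_0)/2+\zeta U/2}$. Let $\mathcal L=e^{r(x_0)-v_T}$ be the density of $p^*$ with respect to $\ppre$. We have shown that $\E_{\ppre}[\mathcal L^{1/2}e^{\zeta U/2}]\le1$. By H\"older's inequality,
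\[\E_{p^*}[e^{\zeta U/3}]=\E_{\ppre}\big[(\mathcal L^{1/2}e^{\zeta U/2})^{2/3}(\mathcal L^2)^{1/3}\big]\le e^{D_2/3}.\]
The Donsker--Varadhan inequality $\E_q[g]\le\KL(q\,\|\,p^*)+\log\E_{p^*}[e^g]$, applied to $g=\zeta U/3$, completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Call step $t$ \emph{good} if $\hat v_t\le\hat v_{t+1}+\sigma$, and \emph{bad} otherwise. The assumption on $M$ gives $\tau_-\ge\sigma$. Since $B_{t+1}\ge\hat v_{t+1}+\tau_-$, a good step has $\tilde v_t=\hat v_t$.

\textbf{Cost.}
On a good step, \eqref{eq:u} gives $u_t\le\max\{e^\epsilon,\bar u_t\}$ if $t\ge1$, and $u_0=1$. By \eqref{eq:q}, $1/\bar u_{t+1}=\E_{p^*}[1/u_t\,|\,x_{T:t+1}]$. Keeping only good steps in this expectation and inducting on $t$,
\begin{equation}\label{eq:ubar}
\bar u_{t+1}\le\frac{e^\epsilon}{\prod_{j\le t}(1-\delta_j)}\le\frac{e^\epsilon}{1-\delta}.
\end{equation}
Also $B_t-v_t\le\tau_++\epsilon$. Lemma~\ref{lem:cost} now gives $\Neff\le e^{\tau_++2\epsilon}/(1-\delta)=N/(1-\delta)$.

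\textbf{Good steps.}
We bound the sum in Lemma~\ref{lem:regret}. A good step with $t=0$ contributes $\phi(0)=0$. A good step with $t\ge1$ contributes only if $d:=B_t-B_{t+1}>0$. Then $B_t=\hat v_t+\tau_-$, so $d\le\sigma$, and
\begin{equation}\label{eq:gamma}
\gamma_t=\frac{e^d-1}{e^{\tau_-}-1}\le\frac{e^\sigma-1}\sigma\cdot\frac d{e^{\tau_-}-1}.
\end{equation}
Moreover $\phi(v_t-\hat v_t)\le\phi(\epsilon)$. Our slacks satisfy $e^w=2M/(M+1)$, so
\[\frac{\coth(w/2)}{e^{\tau_-}-1}=\frac{3M+1}{M-1}\cdot\frac2{M-1}\le\frac{8M}{(M-1)^2}.\]
Write $R=\KL(q\,\|\,p^*)$, which is finite. By Lemma~\ref{lem:rise}, the good steps contribute at most $\kappa(D_2+3R)$ in total.

\textbf{Bad steps.}
We always have $v_t-\tilde v_t\ge-\epsilon$, and $\phi(x)\le e^{x+2\epsilon}$ for $x\ge-\epsilon$. With \eqref{eq:u}, this gives $\gamma_t\phi(v_t-\tilde v_t)\le e^{2\epsilon}u_t$. By \eqref{eq:q} and \eqref{eq:ubar},
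\[\E_q[u_t1\{\text{step $t$ is bad}\}\,|\,x_{T:t+1}]\le\bar u_{t+1}\delta_t\le2e^\epsilon\delta_t .\]
So the bad steps contribute at most $2e^{3\epsilon}\delta$.

Altogether $R\le\kappa(D_2+3R)+2e^{3\epsilon}\delta$. Since $3\kappa\le\frac12$, the theorem follows. \qed

\subsection{Proof of Corollary \ref{cor:upper}}

Here $\log M\ge8\max\{\epsilon,\sigma\}$, so $(M+1)/2\ge\sqrt M\ge e^\sigma$. Since $\phi(\epsilon)\le(e-2)\epsilon^2$ and $(e^\sigma-1)/\sigma\le e-1$,
\[\kappa\le10\epsilon^2/s_M^2\le10\epsilon^2/\log^2M\le10/64<1/6 .\]
With $x=\frac12\log M\ge2\epsilon$, we have
\[s_N/s_M=\cosh2\epsilon+\coth x\,\sinh2\epsilon\le2\cosh2\epsilon\le8 .\]
Thus $\kappa\lesssim\epsilon^2/s_N^2$. The TV bound follows from Pinsker's inequality. \qed

\section{Proofs for Sections \ref{sec:warmup} and \ref{sec:lower}}\label{apdx:lower}

\subsection{The hard instances}\label{apdx:instance}

Let $\epsilon,\sigma\in(0,1]$. Fix a real number $s$ and an integer $K$ such that
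\begin{equation}\label{eq:params}
s\ge\epsilon,\qquad 1\le K\le D/(4s^2),\qquad T\ge D/\min\{s,\sigma\}^2 .
\end{equation}
Then $L:=\lfloor T/(2K)\rfloor$ satisfies $L\ge T/(4K)\ge\max\{1,s^2/\sigma^2\}$. Put
\[\beta:=\frac s{\sqrt L}\le\sigma,\qquad a:=\frac\epsilon{2s}\le\frac12,\qquad \mu:=\frac a{\sqrt L},\qquad \lambda:=\artanh\mu\le1.1\mu .\]
Note that $\beta\mu L=\epsilon/2$ and $\lambda\mu L\le\lambda^2L\le2a^2$.

\textbf{The process.}
Fix an integer $n\ge1$. A trajectory has $T-2KL$ deterministic \emph{idle} steps, followed by $K$ independent blocks. Each block consists of
\begin{enumerate}[label=(\roman*),nosep]
\item an \emph{opening} step, which draws a uniform \emph{mark} $\theta\in\{\pm1\}$ and an independent uniform index in $\{1,\dots,n\}$;
\item $L-1$ idle steps;
\item $L$ steps that draw \emph{signs} $\xi_1,\dots,\xi_L\in\{\pm1\}$, which given $\theta$ are i.i.d.\ with mean $\theta\mu$.
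\end{enumerate}
The reward is $\beta$ times the sum of all signs.

\textbf{The states.}
The partial trajectories form a finite tree. Give its nodes distinct \emph{keys} in $(0,1]$. The state at a node is the string that lists, for each step so far, the key of the node reached and the sign drawn, with $0$ for a step that draws no sign. Marks and indices are not displayed. We take $\cX$ to be the set of all strings of length at most $T$ over $[0,1]\times\{-1,0,1\}$. A string that is not the state of a node is \emph{invalid}. A query at an invalid string, or at a string of the wrong length, returns a fixed invalid string.

\textbf{The estimates.}
Consider a state where the signs so far sum to $z$, the current block has $j$ signs left to draw, and $k$ blocks are unopened. Here $j=0$ if no block is in progress. Write $W=\xi_1+\dots+\xi_L$ and $b=\mu\tanh\beta$, and let
\[Z:=\E[e^{\beta W}]=(\cosh\beta)^L\cdot\tfrac12\big[(1+b)^L+(1-b)^L\big]\ge(\cosh\beta)^L .\]
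We define
\[\hat v:=\beta z+j\log\cosh\beta+k\log Z,\qquad\text{so that}\qquad v=\hat v+j\log(1+\theta b).\]
The numbers $j$ and $k$ are determined by the length of the string. So this formula defines $\hat v$ and $r$ on all of $\cX$, and none of $\cX$, $r$, $\hat v$ depends on $n$ or on the keys.

Let $P$ be the law of $(\theta,\xi_1,\dots,\xi_L)$ in one block, and let $P^*:=e^{\beta W}P/Z$. Let $Y$ be the list of marks and signs of a valid final state. Under $p^*$, $Y$ has law $(P^*)^{\otimes K}$.

\begin{lemma}\label{lem:instance}
Every such instance lies in $\mathcal C$, and $m_*:=\E_{P^*}[\theta]\in[\epsilon/3,\,0.55\epsilon]$.
\end{lemma}

\begin{proof}
Since $\beta\le1$, we have $Lb=\frac\epsilon2\cdot\frac{\tanh\beta}\beta\in[0.38\epsilon,\,0.5\epsilon]$. Hence $|v-\hat v|\le2Lb\le\epsilon$. An idle step leaves $\hat v$ unchanged. An opening step changes it by $L\log\cosh\beta-\log Z\le0$. A sign step raises it by at most $\beta\le\sigma$. Using $Z\ge1$ and Hoeffding's lemma given $\theta$,
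\[e^{D_2/K}=\E_P[e^{2\beta W}]/Z^2\le\cosh(\epsilon)\,e^{2s^2}\le e^{4s^2},\]
so $D_2\le D$. Finally, $P^*(\theta)\propto(1+\theta b)^L$, so $m_*=\tanh(L\artanh b)$. This lies between $\tanh(0.38\epsilon)\ge\epsilon/3$ and $1.1Lb\le0.55\epsilon$.
\end{proof}

Let $Q_Y$ be any law of $Y$, with block marginals $Q_1,\dots,Q_K$ and average marginal $Q=\frac1K\sum_kQ_k$. Since the reference law is a product and KL is convex,
\begin{equation}\label{eq:tensor}
\textstyle\KL\big(Q_Y\,\|\,(P^*)^{\otimes K}\big)\ge\sum_k\KL(Q_k\,\|\,P^*)\ge K\,\KL(Q\,\|\,P^*).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:stepwise}]
Take $s=\epsilon$, $K=\lfloor D/(4\epsilon^2)\rfloor\ge D/(8\epsilon^2)$ and $n=1$. All proposals at an opening step have the same $\hat v$, so a stepwise sampler outputs uniform marks. By \eqref{eq:tensor} and Pinsker's inequality, its regret is at least $Km_*^2/2\ge D/144$.
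\end{proof}

\subsection{Reduction to a single block}\label{apdx:reduction}

Fix a black-box sampler with $\Neff\le N$ on $\mathcal C$. We may assume that its output is almost surely a valid string of length $T$. In part (b) this is a hypothesis, and in part (a) the regret is otherwise infinite.

\textbf{Random keys.}
Draw the keys independently and uniformly. Given the transcript, the keys of nodes not yet received remain uniform. So, almost surely, every valid string that the sampler submits or outputs is the root or a string that it has received.

\textbf{Fresh marks.}
In the \emph{ideal game}, every opening query creates a new node with an independent uniform mark, keys are drawn when nodes are first reached, and unreceived strings other than the root are treated as invalid. This game can be coupled with the game for finite $n$ so that transcripts and marks agree until two opening queries draw the same index. By Markov's inequality, the finite game has more than $n^{1/3}$ queries with probability at most $NTn^{-1/3}$. An index repeats within the first $n^{1/3}$ queries with probability at most $n^{-1/3}$.

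The sampler does not depend on $n$, so its run converges in total variation to its run in the ideal game. By Fatou's lemma, it makes at most $NT$ queries in expectation there. Let $Q_Y$ be the law of $Y$ for its output in the ideal game. Data processing, convexity over the keys, and continuity on the finite range of $Y$ give
\begin{equation}\label{eq:ideal}
\sup_{\mathcal C}\Reg(q)\ge\KL\big(Q_Y\,\|\,(P^*)^{\otimes K}\big),\qquad \sup_{\mathcal C}d_{TV}\big(q(x_0),p^*(x_0)\big)\ge d_{TV}\big(Q_Y,(P^*)^{\otimes K}\big).
\end{equation}

\textbf{Counting queries.}
In the ideal game, call an opened node an \emph{arm} once its $L-1$ idle steps have been queried. Let $J_k$ be the number of arms in block $k$, and let $S_k$ be the number of sign queries in block $k$. The output path forces $J_k\ge1$ and $S_k\ge L$. There are at least $T-2KL+\sum_k(LJ_k+S_k)$ queries. Since $T\le4KL$,
\begin{equation}\label{eq:budget}
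\frac1K\sum_{k=1}^K\E\big[(J_k-1)+(S_k/L-1)\big]\le\frac{(N-1)T}{KL}\le\eta:=4(N-1).
\end{equation}

\begin{definition}
In the \textbf{one-block game}, arms $j=1,2,\dots$ have hidden i.i.d.\ uniform marks $\theta_j$. A randomized strategy opens arms in order and adaptively pulls open arms. A pull of arm $j$ returns a fresh sign with mean $\theta_j\mu$. After opening $J$ arms and making $S$ pulls, the strategy selects an arm $I$ that it has pulled at least $L$ times, and reports a vector $\xi\in\{\pm1\}^L$. It has \textbf{overhead $\eta$} if $\E[J-1]\le\eta$ and $\E[S]\le(1+\eta)L$.
\end{definition}

The sampler induces such a strategy. Choose $k$ uniformly, and simulate the ideal game with private randomness, except for the marks and signs of block $k$. Open a new arm whenever an arm is created in that block, and answer its sign queries by pulls. Finally select the arm on the output path and report the output's signs in block $k$. The simulation is faithful because a mark affects only the signs drawn below it in its own block. By \eqref{eq:budget}, the strategy has overhead $\eta$. The law of $(\theta_I,\xi)$ is the average marginal $Q$ in \eqref{eq:tensor}.

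\subsection{Conservation of information}

Fix a strategy with overhead $\eta$, and let $Q$ be the law of $(\theta_I,\xi)$. Let $S^{(j)}$ be the number of pulls of arm $j$ and $\Lambda_j$ the sum of their outcomes. As a function of the marks, the likelihood of a transcript is proportional to $\prod_je^{\lambda\theta_j\Lambda_j}$. So, given the final transcript and the private randomness, the marks are independent with means $m_j:=\tanh(\lambda\Lambda_j)$.

Let $f(m):=m\artanh m$. This function is convex, and $f(m)\ge m^2$. We have
\begin{equation}\label{eq:wald}
\E\sum_{j\le J}m_j=0,\qquad \E[f(m_j)]=\lambda\mu\,\E[S^{(j)}]\quad\text{for every }j .
\end{equation}
The first identity holds because $\{J\ge j\}$ is independent of $\theta_j$ and $\E J<\infty$. For the second, $\E[f(m_j)]=\lambda\E[\theta_j\Lambda_j]$, and each pull of arm $j$ adds $\mu$ to $\theta_j\Lambda_j$ in conditional expectation.

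Define the information carried by the output as
\[\Psi(Q):=\E_Q\big[f(\E_Q[\theta\,|\,\xi])\big].\]
The report $\xi$ is determined by the transcript and the private randomness, so Jensen's inequality gives $\E[f(m_I)]\ge\Psi(Q)$. By \eqref{eq:wald}, $\E_Q[\theta]=\E[m_I]=-\E\sum_{j\le J,\,j\ne I}m_j$. Cauchy--Schwarz and \eqref{eq:wald} then give
\begin{equation}\label{eq:conserve}
(\E_Q[\theta])^2\le\E[J-1]\cdot\E\sum_{j\ne I}f(m_j)\le\eta\big((1+\eta)\lambda\mu L-\Psi(Q)\big).
\end{equation}
The next lemma shows that an accurate output uses up nearly all of the available information. Let
\[\textstyle H^2:=\sum_{\theta,\xi}\big(\sqrt{Q(\theta,\xi)}-\sqrt{P^*(\theta,\xi)}\big)^2 .\]
Recall that $H^2\le\KL(Q\,\|\,P^*)$ and $\sum|Q-P^*|\le2H$.

\begin{lemma}\label{lem:psi}
For a universal constant $C_1$, we have $\Psi(Q)\ge\lambda\mu L-C_1(a+\epsilon)H$.
\end{lemma}

\begin{proof}
\textbf{The target.}
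Put $y=\lambda W$. The tilt depends only on $\xi$, so $\E_{P^*}[\theta\,|\,\xi]=\E_P[\theta\,|\,\xi]=\tanh y$. Under $P$, the sum $W$ is symmetric. Both $y\tanh y$ and $\cosh(\beta W)$ increase with $|W|$, so they are positively correlated. Therefore
\[\Psi(P^*)=\frac{\E_P[y\tanh y\,\cosh(\beta W)]}{\E_P[\cosh(\beta W)]}\ge\E_P[y\tanh y]=\lambda\E_P[\theta W]=\lambda\mu L .\]

\textbf{A pointwise inequality.}
We can write $\Psi(Q)=\sum_\xi F(Q(1,\xi),Q(-1,\xi))$, where
\[F(g_+,g_-):=\tfrac12(g_+-g_-)\log(g_+/g_-)\]
is nonnegative, convex and homogeneous of degree one. Let $g_\pm>0$ with $g_+/g_-=e^{2y}$, let $g'_\pm\ge0$, and put $d^2=\sum_\pm(\sqrt{g_\pm}-\sqrt{g'_\pm})^2$. We claim that
\begin{equation}\label{eq:pointwise}
F(g')\ge F(g)-12|y|e^{2|y|}\sqrt{g_++g_-}\;d .
\end{equation}
By homogeneity, assume $g_++g_-=1$. If $d\ge1$, the right side is at most zero, because $F(g)=y\tanh y\le|y|$. If $d<1$, then $|g'_\pm-g_\pm|\le3d$. The partial derivatives of $F$ at $g$ are $\pm y+\frac12(1-e^{\mp2y})$, and each has absolute value at most $2|y|e^{2|y|}$. So \eqref{eq:pointwise} follows from convexity.

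\textbf{Summing.}
Apply \eqref{eq:pointwise} with $g_\pm=P^*(\pm1,\xi)$ and $g'_\pm=Q(\pm1,\xi)$, and sum over $\xi$. By Cauchy--Schwarz,
\[\Psi(Q)\ge\Psi(P^*)-12H\big(\E_{P^*}[y^2e^{4|y|}]\big)^{1/2}.\]
Under $P^*$ and given $\theta$, the signs are i.i.d.\ with mean $\tanh(\beta+\lambda\theta)$. So the conditional mean of $y$ is at most $\lambda L(\beta+\lambda)\le\epsilon+a$ in absolute value. By Hoeffding's lemma, $y$ is conditionally sub-Gaussian with variance proxy $\lambda^2L\le2a^2$. Since $a,\epsilon\le1$, we get $\E_{P^*}[y^4]\lesssim(a+\epsilon)^4$ and $\E_{P^*}[e^{8|y|}]\lesssim1$. One more use of Cauchy--Schwarz gives $\E_{P^*}[y^2e^{4|y|}]\lesssim(a+\epsilon)^2$.
\end{proof}

\begin{lemma}\label{lem:oneblock}
If $s\ge12\min\{\eta,\sqrt\eta\}$, then $\KL(Q\,\|\,P^*)\gtrsim\epsilon^2$.
\end{lemma}

\begin{proof}
It suffices to show $H\gtrsim\epsilon$. Assume $H\le\epsilon/12$. Then $\E_Q[\theta]\ge m_*-2H\ge\epsilon/6$.

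If $\eta\ge1$, then \eqref{eq:wald} gives
\[\epsilon^2/36\le\E[m_I^2]\le(1+\eta)\lambda\mu L\le4\eta a^2=\eta\epsilon^2/s^2\le\epsilon^2/144,\]
which is a contradiction. If $\eta<1$, then $a\eta\le\epsilon/24$. By \eqref{eq:conserve} and Lemma~\ref{lem:psi},
\[\epsilon^2/36\le2a^2\eta^2+C_1\eta(a+\epsilon)H\le\epsilon^2/288+2C_1\epsilon H .\]
Hence $H\gtrsim\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Considering $N\le5/4$ and $N\ge5/4$ separately shows that $\min\{\eta,\sqrt\eta\}\le5s_N$. Take $s=60s_N$ and $K=\lfloor D/(4s^2)\rfloor$. Since $s\ge\log N\ge\max\{\epsilon,\sigma\}$, the conditions \eqref{eq:params} hold once $D\ge4s^2$. In that case $K\ge D/(8s^2)$. Now \eqref{eq:ideal}, \eqref{eq:tensor} and Lemma~\ref{lem:oneblock} give
\[\textstyle\sup_{\mathcal C}\Reg(q)\gtrsim K\epsilon^2\gtrsim\epsilon^2D/s_N^2 .\qedhere\]
\end{proof}

\subsection{Total variation}

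For part (b), we compare the selected arm with the first arm.

\begin{lemma}\label{lem:first}
A strategy with overhead $\eta=4(N-1)$ satisfies $\E|m_I-m_1|\lesssim a\,s_N\ell_N$.
\end{lemma}

\begin{proof}
If $\eta\ge1$, then \eqref{eq:wald} gives $\E|m_I-m_1|\le2\sqrt{(1+\eta)\lambda\mu L}\lesssim a\sqrt\eta\lesssim as_N$.

Let $\eta<1$ and $A=\{I\ne1\}$, so that $\Pr[A]\le\E[J-1]\le\eta$. Let $m'$ be the posterior mean of $\theta_1$ after its first $\min\{S^{(1)},L\}$ pulls. Then
\[|m_I-m_1|\le1_A\big(|m_I|+|m_1-m'|+|m'|\big),\]
and we bound the three terms in turn.

First, the selected arm is pulled at least $L$ times, so $S-S^{(1)}\le(S-L)+L1_A$. Summing \eqref{eq:wald} over $j\ge2$ gives $\E[1_Am_I^2]\le2\eta\lambda\mu L$. By Cauchy--Schwarz, $\E[1_A|m_I|]\lesssim a\eta$.

Second, the posterior mean of $\theta_1$ is a martingale. It moves only when arm $1$ is pulled, and then by at most $\lambda$. Hence $\E(m_1-m')^2\le\lambda^2\E(S^{(1)}-L)_+\le\eta\lambda^2L$. So $\E[1_A|m_1-m'|]\lesssim a\eta$.

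Third, draw the first $L$ outcomes of arm $1$ in advance, and let $V$ be $\lambda$ times the largest absolute value of their partial sums. Then $|m'|\le V$. Hoeffding's maximal inequality gives $\Pr[V>\lambda\mu L+z]\le2e^{-z^2/(2\lambda^2L)}$. Therefore
\[\E[1_AV]\le\int_0^\infty\min\{\eta,\Pr[V>z]\}\,dz\lesssim a\eta\sqrt{\log(e/\eta)} .\]
Finally, $\eta\sqrt{\log(e/\eta)}\le5s_N\ell_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take $s=C_2s_N\ell_N$ for a large constant $C_2\ge1$, and $K=\lfloor\min\{D/(4s^2),\epsilon^{-2}\}\rfloor$. The conditions \eqref{eq:params} hold once $D\ge4s^2$. Let $\omega=K^{-1/2}$, and let $\Theta$ be the sum of the $K$ marks in $Y$. We use the test function $\sin(\omega\Theta)$.

\textbf{Under the target.}
We have $\E[e^{i\omega\Theta}]=(\cos\omega+im_*\sin\omega)^K$. Its modulus is at least $\cos^K\omega\ge1-K\omega^2/2=\frac12$. Its argument is $K\arctan(m_*\tan\omega)$. Since $m_*\sqrt K\le0.55$ and $\omega\le\tan\omega\le1.6\omega$, this argument lies in $[\frac\pi4m_*\sqrt K,\,1]$. Hence
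\[\E_{(P^*)^{\otimes K}}[\sin(\omega\Theta)]\ge m_*\sqrt K/4\ge\epsilon\sqrt K/12 .\]

\textbf{Under the sampler.}
In the ideal game, let $m_{I,k}$ and $m_{1,k}$ be the posterior means of the selected arm and the first arm of block $k$. Let $\Theta'$ be the sum of the marks of the $K$ first arms. These marks are i.i.d.\ uniform, because an arm is created before any of its signs is seen. So $\E[\sin(\omega\Theta')]=0$.

Given the transcript, all marks are independent. The conditional expectations of $e^{i\omega\Theta}$ and $e^{i\omega\Theta'}$ are therefore
\[\textstyle\prod_k(\cos\omega+im_{I,k}\sin\omega)\qquad\text{and}\qquad\prod_k(\cos\omega+im_{1,k}\sin\omega).\]
Every factor has modulus at most one, so the products differ by at most $\omega\sum_k|m_{I,k}-m_{1,k}|$. Applying Lemma~\ref{lem:first} to the induced strategy,
\[\E_{Q_Y}[\sin(\omega\Theta)]\lesssim\sqrt K\,a\,s_N\ell_N=\epsilon\sqrt K/(2C_2).\]

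For $C_2$ large enough, the two expectations of the test function differ by at least $\epsilon\sqrt K/24$. By \eqref{eq:ideal},
\[\sup_{\mathcal C}d_{TV}\big(q(x_0),p^*(x_0)\big)\ge\frac{\epsilon\sqrt K}{48}\gtrsim\min\Big\{1,\frac{\epsilon\sqrt D}{s_N\ell_N}\Big\}.\qedhere\]
\end{proof}

\end{document}
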